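# On the Sparsest Compressed Measurements over Finite Fields: A Staircase of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a uniformly random signal of length $N$, with at most $K$ nonzeros, over a fixed field $\mathbb F_q$. The sensing matrix may have only $2N$ nonzero entries, which is asymptotically the smallest budget that permits $o(N)$ measurements. Let $K=N^{\theta+o(1)}$ with $\frac{j-1}{j+1}<\theta<\frac{j}{j+2}$ for an integer $j\ge1$. We prove that the threshold for recovery with nonvanishing probability is
$$M=4\cos\Big(\frac{\pi}{j+2}\Big)\sqrt{\frac{KN}{q-1}}$$
measurements. Below it, every such matrix fails under every decoder. Above it, a random matrix succeeds with probability bounded away from zero, and any diverging number of extra dense rows raises this probability to $1-o(1)$.

## I. Introduction

Compressed sensing (CS) over a finite field asks how many linear measurements identify a sparse vector. For dense random matrices, the answer is essentially the logarithm of the number of signals [1], [2]. Seong and Lee [1] observed that sparse matrices do about as well until the signal becomes "ultra" sparse. Their evidence for the loss in that region is an upper bound on the error probability of one i.i.d. ensemble. It leaves open how sparse a well-designed matrix can be when $K=o(N)$, and what this costs in measurements.

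Several earlier works bear on this question. Li, Bassi and Kieffer [3] extended the analysis of i.i.d. matrices to ergodic sources. A matrix with two nonzeros per column defines a cycle code of a graph of average degree $D=2N/M$. For fixed $D$, Decreusefond and Zémor [4] bounded the noise threshold of binary cycle codes of regular graphs, Tillich and Zémor [5] attained the bound, and Nelson and van Zwam [6] extended it to irregular graphs. Apte et al. [7] recently treated $\mathbb F_q$, with a strong converse, on an ensemble of regular graphs of large girth. If $N\to\infty$ first and $D\to\infty$ afterwards, these thresholds become $K/N\sim(q-1)/(4D^2)$, that is, $M\sim4\sqrt{KN/(q-1)}$. On the other hand, a very sparse binary signal is a matching in the graph, and the planted matching threshold of Ding, Wu, Xu and Yang [8] suggests the constant 2 in place of 4.

In this paper, we determine the constant, optimized over all matrices with $2N$ nonzero entries, for fixed $q$ and $K=N^{\theta+o(1)}$. It takes the values $2,\ 2\sqrt2,\ 1+\sqrt5,\ 2\sqrt3,\dots$ on the open intervals between $\theta=0,\frac13,\frac12,\frac35,\frac23,\dots$. Thus the matching prediction is correct only on the first step, and the fixed-degree threshold is beaten for every $0<\theta<1$. We also find the order of the exponent of the best success probability below the threshold, away from its transition points.

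The main work is the converse, which assumes no randomness, regularity or girth. From [8] we borrow the idea of extracting many disjoint paths of constant length, with confined partial sums, by a second-moment argument. We also use the classical monotonicity of coset leaders [9]. In [8], fresh random edges join the paths into cycles. An arbitrary matrix offers no such edges. We show instead that successful recovery itself forces the graph to have few short cycles, and that the paths then give too short a description of the signal.

## II. Compressed Sampling with Two Entries per Column

The field size $q$ is fixed, $K\to\infty$, and $K=o(N)$. As in [1], the signal $\mathbf x$ is uniform on
$$\mathcal L=\{\mathbf x\in\mathbb F_q^N:\|\mathbf x\|_0\le K\},$$
and we observe $\mathbf y=\mathbf{Ax}$, where $\mathbf A\in\mathbb F_q^{M\times N}$ has columns $\mathbf a_i$. The largest success probability of any decoder is
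$$P(\mathbf A)=|\mathbf A\mathcal L|/|\mathcal L|.$$
It is attained by $L_0$ minimization with any rule for ties. For a constant $c>0$, we take
$$M=(c+o(1))\sqrt{KN/(q-1)},\tag{1}$$
so that $K=o(M)$ and $M=o(N)$. For $j\ge0$, define
$$c_j=4\cos\frac{\pi}{j+2},\qquad \Lambda_j=K\Big(\frac KN\Big)^{(j-1)/2}.\tag{2}$$
Let $T_j$ be the adjacency matrix of the path on $\{0,\dots,j\}$. Its norm is $\mu_j=c_j/2$.

A column of weight two is an edge joining two rows. To keep track of field elements, call a weight-one vector in $\mathbb F_q^M$ a *state*. It lies *over* the row where it is nonzero. A *step* $\xi\to\xi'$ with *label* $(i,\tau)$, $\tau\neq0$, consists of two states over different rows such that
$$\tau\mathbf a_i=\xi'-\xi .$$
Its reversal has label $(i,-\tau)$.

A *walk* $W=(\xi_0,\dots,\xi_\ell)$ is a sequence of steps with labels $(i_k,\tau_k)$, $k\in[\ell]=\{1,\dots,\ell\}$. It is *simple* if it repeats no row. For $J\subseteq[\ell]$, put $W_J=\sum_{k\in J}\tau_k\mathbf e_{i_k}$, where the $\mathbf e_i$ are the unit vectors. Then
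$$\mathbf AW_{[\ell]}=\xi_\ell-\xi_0.\tag{3}$$

## III. Random Sensing Matrices

In this section, we derive the sufficient condition. The columns are independent and uniform among the $n_2=\binom M2(q-1)^2$ vectors of weight two. We first assume $j\ge1$ and $c>c_j$.

The signal has weight exactly $K$ with probability $1-o(1)$, so we fix such an $\mathbf x$. By rescaling columns, we may take its nonzero entries to be 1. Give the label $(i,\tau)$ the *sign* $+1$ if $x_i=\tau$, the sign $-1$ if $x_i=0$, and the sign $0$ otherwise. The *gain* $\|\mathbf x\|_0-\|\mathbf x-\mathbf z\|_0$ of a vector $\mathbf z$ is the sum of the signs of $(i,z_i)$ over its support. Thus $\mathbf x$ is the unique sparsest solution exactly when no nonzero kernel vector has nonnegative gain.

Put
$$\nu=(M-1)(q-1),\qquad \delta=\sqrt{\frac{K}{(q-1)N}},\qquad s=\frac2M\sqrt{\frac{KN}{q-1}}\to\frac2c .$$
A step from a given state has $\nu$ possible destinations, and each labelled step exists with probability $1/n_2$. The expected numbers of steps of the three signs are therefore
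$$b_{+}=s\delta,\qquad b_{-}\le s/\delta,\qquad b_0=(q-2)s\delta=o(1).$$
For a word $w$ of signs, let $|w|$ be its length and $\Sigma w$ its sum. Let $\beta(w)$ be the product of a factor $s$ for each nonzero letter and a factor $b_0$ for each zero letter. Then $\prod_kb_{w_k}\le\beta(w)\delta^{\Sigma w}$.

Call $w$ *$j$-bounded* if every interval of $w$ has sum at most $j$. We claim that there are constants $\kappa>1$ and $\lambda\ge1$ with
$$F:=\sum_{w\ j\text{-bounded}}\kappa^{|w|}\beta(w)\lambda^{\Sigma w}=O(1).\tag{4}$$
Indeed, the largest suffix sum obeys $h_0=0$ and $h_k=\max(0,h_{k-1}+w_k)$, and it stays in $\{0,\dots,j\}$. After a diagonal change of basis by powers of $\lambda$, the transfer matrix for (4) is
$$\kappa\big(sT_j+(s/\lambda)E_{00}+b_0I\big),$$
where $E_{00}$ has a single 1 in position $(0,0)$. Since $s\mu_j\to c_j/c<1$, its norm is at most a constant less than one when $\lambda$ is large and $\kappa$ is near one. This proves (4).

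Suppose that a nonzero kernel vector has nonnegative gain. Its support has at most $2K$ edges. Each connected component is itself a kernel vector, and some component has nonnegative gain. Every row of that component has degree at least two. At a row of degree two, the two contributions cancel. Hence the component is either a closed walk around a cycle, or a union of walks, called *threads*, between rows of degree at least three. Consequently one of the following *obstructions* is present, each using distinct columns:

1. a walk whose sign word has sum $j+1$ and is $j$-bounded once its last letter is deleted;
2. a closed walk around a cycle, with a $j$-bounded word of nonnegative sum;
3. a system of $t$ threads between $r\ge1$ rows, where $3r\le2t\le4K$, whose words are $j$-bounded and have nonnegative total sum.

If one of the walks is not $j$-bounded, type 1 is obtained by taking its shortest subwalk of sum $j+1$.

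A potential obstruction $E$ prescribes $|E|$ columns and has probability $n_2^{-|E|}$. We bound $\sum_E\kappa^{|E|}\Pr\{E\}$ by type.

Type 1 contributes at most $(q-1)M\delta^{j+1}\kappa sF=O(\Lambda_{j+1})$. For the other types, the total gain $g$ is nonnegative, so $\delta^g\le\lambda^g$. The last destination of a closed walk is prescribed, so type 2 contributes at most $(q-1)MF/\nu\le2F$. For given $r$ and $t$, type 3 contributes at most
$$\binom Mr\frac1{t!}\Big(\frac{(q-1)^2r^2F}{\nu}\Big)^t\le C^t\Big(\frac rM\Big)^{t-r}\le\big(C'(K/M)^{1/3}\big)^t$$
for constants $C,C'$. The sum over $r$ and $t$ is $o(1)$. Therefore
$$\sum_E\kappa^{|E|}\Pr\{E\}=O(1+\Lambda_{j+1}).\tag{5}$$

We now use the Lovász local lemma [10]. Write $E'\sim E$ if the two obstructions share a column. If numbers $\zeta_E\in[0,1)$ satisfy $\Pr\{E\}\le\zeta_E\prod_{E'\sim E}(1-\zeta_{E'})$ for all $E$, then no $E$ occurs with probability at least $\prod_E(1-\zeta_E)$.

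Take $\zeta_E=\kappa^{|E|/2}\Pr\{E\}$. By (5), $\sum_E|E|\zeta_E=O(1+\Lambda_{j+1})=o(K)$. The columns in the support of $\mathbf x$ play symmetric roles, as do those outside it. Hence the $\zeta_E$ that involve any one column sum to $o(1)$. It follows that
$$\prod_{E'\sim E}(1-\zeta_{E'})\ge(1-o(1))^{|E|}\ge\kappa^{-|E|/2}.$$
The local lemma gives
$$\Pr\{\mathbf x\text{ is the unique sparsest solution}\}\ge e^{-O(1+\Lambda_{j+1})}.\tag{6}$$

Bound (6) also holds for $j=0$, where $c_0=0$ and $\Lambda_1=K$. With probability at least
$$(1-4K/M)^K(1-4K^2/M^2)^N=e^{-O(K)},$$
the $K$ signal edges are disjoint and no other edge lies within their $2K$ rows. Then $\mathbf y$ has weight $2K$, which forces the solution $\mathbf x$.

If $c>4$, then (4) holds with $\lambda=1$ for the sum over *all* words, because $2s+b_0\to4/c<1$. We may then drop $j$-boundedness and type 1, and the right side of (6) becomes $\Omega(1)$.

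Finally, suppose that $c>c_j$ and $\Lambda_{j+1}\to0$, or that $c>4$. With probability $1-o(1)$, types 1 and 3 are absent or not needed. Cycles of positive gain are absent as well, since their count has an extra factor $\delta$. Every kernel vector of nonnegative gain is then a sum of disjoint type 2 obstructions. There are at most $2^Y$ such vectors, where the number $Y$ of these obstructions has bounded mean. Each vector survives $B$ additional uniform rows with probability $q^{-B}$. We have proved the following.

**Proposition 1** (*Sufficient Condition*). Assume (1), and let the columns be independent uniform vectors of weight two. If $c>c_j$ for some $j\ge0$, then (6) holds. If in addition $\Lambda_{j+1}\to0$, or if $c>4$, then $L_0$ recovery succeeds with probability $\Omega(1)$. In these two cases, it succeeds with probability $1-o(1)$ after any number $B\to\infty$ of uniform random rows is appended.

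## IV. Arbitrary Sensing Matrices

In this section, we derive the necessary condition for every sequence of matrices with at most $(2+o(1))N$ nonzero entries.

### A. Leaders and independent signals

Choose rationally independent costs $\chi_i(\alpha)\in[1,1+\frac1{2N}]$ for $\alpha\ne0$, with $\chi_i(\alpha)<\chi_{i'}(\alpha')$ whenever $i<i'$. The cost of a vector is the sum of the costs of its nonzero entries. The cheapest solution of a system $\mathbf{Ax}=\mathbf y$ is its *leader*, and $\mathcal D$ is the set of leaders. Leaders are sparsest solutions, so $P(\mathbf A)=|\mathcal D\cap\mathcal L|/|\mathcal L|$.

Cost is subadditive. Hence any vector $\mathbf u$ obtained by zeroing entries of a leader $\mathbf x$ is a leader: a cheaper $\mathbf u'$ with the same image would make $\mathbf x-\mathbf u+\mathbf u'$ cheaper than $\mathbf x$. In particular, the fraction $\pi_k$ of leaders among vectors of weight $k$ is nonincreasing in $k$.

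Fix a small $\eta>0$. Let $X$ have independent entries, each taking every nonzero value with probability
$$p=\frac{(1-2\eta)K}{(q-1)N},$$
and define $L$ by $\Pr\{X\in\mathcal D\}=e^{-L}$. Put $K'=\lceil(1-\eta)K\rceil$. Then $\|X\|_0\le K'$ with probability $1-o(1)$. Also, at most a fraction $e^{-K}$ of $\mathcal L$ has weight below $K'$, since each weight class is an $o(1)$ fraction of the next. Thus
$$P(\mathbf A)\le\pi_{K'}+e^{-K}\le(1+o(1))e^{-L}+e^{-K}.\tag{7}$$

Call a column *redundant* if it is zero or proportional to an earlier column. No leader uses such a column, so
$$\#\{\text{redundant columns}\}\le \frac{L}{(q-1)p}=O(LN/K).\tag{8}$$
At most $M$ nonredundant columns have weight one. A matrix with $M=o(N)$ rows and at most $(2-\Omega(1))N$ nonzero entries therefore has $\Omega(N)$ redundant columns. By (7) and (8), it has $P(\mathbf A)\le e^{-\Omega(K)}$. This is the sense in which $2N$ is the smallest budget.

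### B. Preparing the graph

For the rest of the derivation, fix $j\ge1$ and assume (1) together with
$$\Lambda_j\to\infty,\qquad \ln(1/P(\mathbf A))=o(\Lambda_j).\tag{9}$$
We will show that this is impossible when $c<c_j$.

Splitting a row into rows with disjoint supports cannot decrease $P(\mathbf A)$. Splitting every row into pieces of weight at most $\lceil C_0N/M\rceil$ adds at most $3M/C_0$ rows. We may thus assume that all rows have weight $O(N/M)$, at the price of an arbitrarily small increase of $c$. From now on, $\mathcal D$ and $L$ refer to the split matrix.

Choose a constant $0<\sigma<2/c$. When $c<c_j$, choose it so that
$$\rho:=\sigma\mu_j>1.$$
Take $\eta$ so small that $\sigma(1+2\eta)<(2/c)\sqrt{1-2\eta}$, and put
$$\Delta=\sigma/\sqrt p,\qquad \Lambda=Mp^{j/2}=\Theta(M\Delta^{-j})=\Theta(\Lambda_j).$$
Since $\Lambda_j\le K$, (7) and (9) give $L=o(\Lambda)$. By (8) and the budget on nonzero entries, all but $o(N)$ columns are nonredundant and of weight two. They form a loopless multigraph, whose adjacency matrix we call $G$. Its average degree is at least $(1+2\eta)\Delta$, and its maximum degree is at most $C_1\Delta$ for a constant $C_1$.

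To handle unequal degrees, let $h\in[0,1]^M$ maximize the upper semicontinuous function
$$h^{\mathsf T}Gh-\Delta\|h\|_2^2-\eta\Delta\|h\|_0,$$
and let $U$ be its support. The value at the all-one vector is at least $\eta\Delta M$, so $|U|\ge\eta M/C_1$. For $v\in U$, the value does not increase if we lower $h_v$ slightly or set it to zero. These two facts give $(Gh)_v\ge\Delta h_v$ and $2h_v(Gh)_v\ge\eta\Delta$. In particular, $h_v\ge\varepsilon:=\eta/(2C_1)$.

All walks and distances below are taken in the multigraph induced on $U$. Its degrees are $\Theta(\Delta)$, and it has the following properties:

- A state has one step for each edge at its row, so there are $\Theta(M\Delta^t)$ walks of length $t$.
- There is at most one step from one given state to another.
- Each label belongs to exactly two steps, $\xi\to\xi'$ and $-\xi'\to-\xi$.

Implied constants may depend on the fixed lengths of the walks. The named constants $\varepsilon,\varepsilon_1,\varepsilon_2,C_2$ will not.

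Put $\varphi(v)=\Delta h_v/(Gh)_v\le1$. Give a walk over the rows $v_0,\dots,v_\ell$ the mass $\omega(W)=\prod_{k=1}^{\ell-1}\varphi(v_k)$. By induction, summing over the walks of length $a$ from a given state,
$$\sum\varphi(v_0)\cdots\varphi(v_{a-1})\,h_{v_a}=\Delta^ah_{v_0}.$$
Since $\varepsilon\le h\le1$ on $U$, the walks of length $\ell$ satisfy
$$\sum_W\omega(W)\ge\varepsilon^2M\Delta^\ell,\qquad \sum_{W\text{ prescribed on }I}\omega(W)\le\varepsilon^{-2}\Delta^{\ell-|I|}\tag{10}$$
for every nonempty interval $I\subseteq[\ell]$. The second bound follows by extending the prescribed segment in both directions.

### C. A packing inequality

Consider a finite family of objects $Q$. Each has a mass $\omega_Q\in[0,1]$ and a nonzero vector $\mathbf u_Q$ of weight at most $\ell$. We say that $Q$ *occurs* if $X$ agrees with $\mathbf u_Q$ on the support of $\mathbf u_Q$. Some pairs of distinct objects *conflict*, including all pairs whose supports meet. Let $m=\sum_Q\omega_Q\Pr\{Q\text{ occurs}\}$, and suppose that $d\ge1$ satisfies
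$$\sum_{Q'\text{ conflicts with }Q}\omega_{Q'}\Pr\{Q'\text{ occurs}\mid Q\text{ occurs}\}\le d/2\quad\text{for all }Q.\tag{11}$$
Let $f(X)$ be the largest size of a set of occurring objects in which each member conflicts with at most $d$ others. We claim that
$$\Pr\{f(X)\le m/4\}\le e^{-m/(40\ell d)}.\tag{12}$$

To see this, keep each occurring object independently with probability $\omega_Q$, and then discard those that conflict with more than $d$ kept objects. Markov's inequality gives $\mathbb Ef\ge m/2$.

We use the following inequality of McDiarmid and Reed [11]. Let $g\ge0$ be a function of independent variables, and let $g_i$ be its infimum over the $i$-th variable. If $g-g_i\le1$ and $\sum_i(g-g_i)\le ag$, then for $t>0$,
$$\Pr\{g\le\mathbb Eg-t\}\le\exp\Big(-\frac{t^2}{2(a\,\mathbb Eg+t/3)}\Big).$$
Changing $X_i$ destroys only those members of an optimal set whose supports contain $i$. There are at most $d+1$ of them, and these numbers sum over $i$ to at most $\ell f$. Taking $g=f/(d+1)$, $a=\ell$ and $t=\mathbb Eg/2$ proves (12).

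We record one consequence. Suppose that every $\mathbf u_Q$ is a non-leader of a fixed weight $t$, and that any $k\ge1$ given columns lie in the supports of $O(\Delta^{2t-2k})$ objects. Take unit masses, and let objects conflict when their supports meet. Since $p=\Theta(\Delta^{-2})$, (11) holds with $d=O(1)$. No object occurs when $X\in\mathcal D$, so (12) gives $m=O(L)$. Hence
$$\#\{\text{objects}\}=O(L\Delta^{2t}).\tag{13}$$

### D. Recovery forces walks to spread

Call a walk *admissible* if it is simple and $W_I\in\mathcal D$ for every interval $I$ with $|I|\le j$. Subwalks of admissible walks are admissible.

There are $O(\Delta^{j-k})$ walks of length $j$ through $k\ge1$ given columns. By (13), only $O(L\Delta^{2j})=o(M\Delta^j)$ simple walks of length $j$ are inadmissible. A fraction $O(1/\Delta)$ of walks is not simple. Thus, for fixed $t\ge j$, all but $o(M\Delta^t)$ walks of length $t$ are admissible.

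Let $R_t(\xi,\xi')$ count the admissible walks of length $t$ from $\xi$ to $\xi'$. For $t\le j$, the vector $W_{[t]}$ is the leader of $\xi'-\xi$ by (3), and together with $\xi$ it determines the walk. Applying this also to the last $j$ steps of a longer walk gives
$$R_t\le1\quad(t\le j),\qquad R_t=O(\Delta^{t-j})\quad(t>j).\tag{14}$$

For fixed $t>j$, we next show that
$$\sum_{\xi,\xi'}R_t(\xi,\xi')^2=O\big(L\Delta^{2t}+M\Delta^{2t-j-1}\big).\tag{15}$$
The left side counts pairs of admissible walks with the same end states.

Suppose first that the two walks share a column. There are $O(M\Delta^t)$ choices of the first walk. In the second walk, there are $O(1)$ choices of a step on a shared column and of its position. By (14), the parts before and after it have $O(\Delta^{t-1-j})$ completions in total, since their lengths sum to $t-1\ge j$. This gives the second term.

Otherwise, the first walk followed by the reversal of the second is a closed walk $Z$ with $2t$ distinct columns. By (3), the distinct vectors $Z_{\rm odd}$ and $-Z_{\rm even}$, formed from the odd and the even positions, have the same image. One of them is a non-leader, which we assign to $Z$. Prescribing $k$ columns at positions of equal parity leaves $k$ nonempty gaps of total length $2t-k$. A gap of length $g$ has $O(\Delta^{g-1})$ completions, so there are $O(\Delta^{2t-2k})$ such closed walks. Now (13) gives the first term of (15).

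There are $O(M^2)$ pairs of states and $\Omega(M\Delta^t)$ admissible walks. By the Cauchy–Schwarz inequality, the left side of (15) is $\Omega(\Delta^{2t})$. Therefore
$$L+\Lambda_{j+1}=\Omega(1).\tag{16}$$

Now fix a length $\ell>j$. By (15), there is a positive $\psi=o(1)$ such that $\sum R_t^2\le\psi^2M\Delta^{2t-j}$ for $j<t\le\ell$. Call an admissible walk of length $\ell$, over the rows $v_0,\dots,v_\ell$, *good* if for all $a<b$,
$$R_{b-a}(\xi_a,\xi_b)\le\psi\Delta^{b-a-j}\quad\text{whenever }b-a>j,\tag{17}$$
$$\min\{\operatorname{dist}(v_a,v_b),\,j+1\}=\min\{b-a,\,j+1\}.\tag{18}$$

All but $o(M\Delta^\ell)$ walks of length $\ell$ are good. To check this, count the admissible subwalks of length $t=b-a$ whose ends violate a condition.

- At most $\psi M\Delta^t$ violate (17), by Markov's inequality.
- If $t\le j$, there are $O(\Delta^{t-1})$ states within distance $t-1$ of a given state, and each is reached at most once. So $O(M\Delta^{t-1})$ violate (18).
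- If $t>j$, there are $O(\Delta^j)$ states within distance $j$. So $O(\psi M\Delta^t)$ satisfy (17) and violate (18).

Each of these subwalks has $O(\Delta^{\ell-t})$ extensions, which proves the assertion.

### E. Many paths reduce the weight of the signal

Assume from here on that $c<c_j$, so that $\rho>1$. Let $\ell$ be a large constant with $\ell\equiv j\pmod 2$. A *pattern* is a word $w\in\{\pm1\}^\ell$ whose partial sums lie in $[0,j]$ and whose total is $j$. Every interval of a pattern has sum at most $j$. The number of patterns is $(T_j^\ell)_{0j}$, which is asymptotic to a positive constant times $\mu_j^\ell$.

Our objects are the pairs $Q=(W,w)$ of a good walk and a pattern, with
$$\omega_Q=\omega(W),\qquad \mathbf u_Q=W_{\{k:\,w_k=+1\}}.$$
Two objects conflict if their walks share a row. Each object occurs with probability $p^{(\ell+j)/2}$. By (10), there is a constant $\varepsilon_1>0$ such that
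$$m\ge4n,\qquad n:=\varepsilon_1\Lambda\rho^\ell.\tag{19}$$

We verify (11) with
$$d=5\varepsilon^{-2}\ell^3\rho^\ell.\tag{20}$$
Fix $Q=(W,w)$. For a conflicting $Q'=(W',w')$, let $J$ be the set of plus positions of $Q'$ whose columns lie in the support of $\mathbf u_Q$. The conditional probability of $Q'$ is zero unless the labels agree on these columns. In that case it is
$$p^{(\ell+j)/2-|J|}=O(\Delta^{2|J|-\ell-j}).$$
Only $O(\Delta^\ell)$ walks meet a row of $W$, so the terms with $J=\emptyset$ contribute $o(1)$.

Let $J\ne\emptyset$. There are $O(1)$ choices of $w'$, of $J$, and of the steps at the positions in $J$. Let $g_1,g_2,\dots$ be the numbers of positions strictly between consecutive elements of $J$. By (14), there are $O(\Delta^{\ell-|J|-\sum_i\min(g_i,j)})$ ways to complete $W'$. Each choice therefore contributes
$$O\big(\Delta^{|J|-j-\sum_i\min(g_i,j)}\big).\tag{21}$$
By (17), there is a further factor $\psi$ if some $g_i>j$.

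Cut $J$ into $r$ blocks at the gaps larger than $j$. The size of a block minus the sum of its inner gaps is at most the sum of $w'$ over the interval that the block spans, and hence at most $j$. The exponent in (21) is thus at most $rj-j-(r-1)j=0$. Consequently the contribution is $o(1)$ unless
$$\text{all }g_i\le j\qquad\text{and}\qquad |J|-\sum_ig_i=j.\tag{22}$$

Assume (22), and let $I$ be the interval spanned by $J$. We claim that $W'$ restricted to $I$ is a segment of $W$ or of its mirror image $(-\xi_\ell,\dots,-\xi_0)$. The mirror image has the same labels in reverse order, is admissible, and satisfies (18). By symmetry, we may assume that the step at the first position of $J$ belongs to $W$.

Suppose that, at a position in $J$, the walk $W'$ takes the step $\xi_{a-1}\to\xi_a$ of $W$. Suppose that it then takes $g\le j$ steps before its next position in $J$, where it goes from $v_b$ to $v_{b'}$ with $|b-b'|=1$. Applying (18) to both walks gives
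$$|b-a|=g,\qquad |b-a+1|\ge g+1,\qquad |b'-a|\ge g+1.$$
Since $W'$ is simple, these force $b=a+g$ and $b'=a+g+1$. This step has the same label and direction as the corresponding step of $W$, so it is that step. The $g$ intermediate steps agree as well, because $R_g\le1$. The claim follows by induction.

On the common segment, both patterns are $+1$ at the positions corresponding to $J$. By (22) and the bound $j$ on interval sums, both are $-1$ on the rest of it. There are therefore at most $2\ell^3$ possibilities for $I$ together with the restriction of $Q'$ to $I$.

Put $a=\ell-|I|$. The partial sum of $w'$ is $0$ just before $I$ and $j$ at the end of $I$. So $w'$ has at most $\mu_j^a$ completions, each with $a/2$ further plus signs. By (10), all terms satisfying (22) contribute at most
$$2\ell^3\max_{a\le\ell}\ \varepsilon^{-2}\Delta^a\mu_j^ap^{a/2}\le2\varepsilon^{-2}\ell^3\rho^\ell.$$
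This proves (11) for large $N$. Now (12) and (19) give
$$\Pr\{f(X)\le n\}\le e^{-\Omega(\Lambda)}.\tag{23}$$

### F. Counting the leaders

It remains to show that leaders with $f>n$ have small total probability. Put $k=\lfloor n/(2d+2)\rfloor$. For large $N$,
$$\varepsilon_2\Lambda/\ell^3\le k\le M/2$$
with a constant $\varepsilon_2>0$.

Let $\mathbf x\in\mathcal D$ have $f(\mathbf x)>n$. Greedy selection gives at least $(n/2)^k/k!\ge(n/2k)^k$ sets of $k$ occurring objects whose walks are row-disjoint. For each such set, define
$$\mathbf z=\mathbf x-\sum W_{[\ell]},\qquad \mathbf b=\mathbf A(\mathbf x-\mathbf z),$$
where the sum runs over its $k$ walks. Each walk cancels at least $(\ell+j)/2$ nonzeros and creates at most $(\ell-j)/2$. Hence $\|\mathbf z\|_0\le\|\mathbf x\|_0-jk$. By (3), $\|\mathbf b\|_0\le2k$, so there are at most $(eqM/2k)^{2k}$ possible vectors $\mathbf b$.

The pair $(\mathbf z,\mathbf b)$ determines $\mathbf{Ax}$, and hence the leader $\mathbf x$. It then determines $\mathbf x-\mathbf z$, and hence each of the $k$ walks up to mirror image. A walk determines its pattern unless more than $(\ell+j)/2$ of its labels agree with $\mathbf x$. If $k'$ walks have such an extra agreement, there are at most $2^{k+\ell k'}$ possible sets of objects, while $\|\mathbf z\|_0\le\|\mathbf x\|_0-jk-2k'$. The sum of $\Pr\{X=\mathbf x\}$ over the sets that produce $(\mathbf z,\mathbf b)$ is therefore at most
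$$2^{k+\ell k'}(2p)^{jk+2k'}\Pr\{X=\mathbf z\}\le2^k(2p)^{jk}\Pr\{X=\mathbf z\}$$
for large $N$. Summing over $\mathbf z$ and $\mathbf b$ yields
$$\Pr\{X\in\mathcal D,\ f(X)>n\}\le\Big[\frac{2k}{n}\cdot2(2p)^j\Big(\frac{eqM}{2k}\Big)^2\Big]^k=\Big[\frac{2^je^2q^2\Lambda^2}{nk}\Big]^k\le\Big[\frac{C_2\ell^3}{\rho^\ell}\Big]^k.\tag{24}$$

Since $\rho>1$ and $C_2$ does not depend on $\ell$, we can fix $\ell$ so that the last bracket is at most $1/e$. Adding (23) and (24) gives $e^{-L}\le2e^{-\Omega(\Lambda)}$, contrary to $L=o(\Lambda)$. Thus no subsequence satisfies (9) when $c<c_j$, which proves the following.

**Proposition 2** (*Necessary Condition*). Assume (1) with $c<c_j$ for some $j\ge1$, and let $\Lambda_j\to\infty$. Every sequence of matrices with at most $(2+o(1))N$ nonzero entries satisfies
$$P(\mathbf A)\le e^{-\Omega(\Lambda_j)}.$$

The derivation of (16) did not require $c<c_j$. If $\Lambda_j\to\infty$ and $P(\mathbf A)\to1$ along a subsequence, then (9) holds there and (7) gives $L\to0$. This contradicts (16) when $\Lambda_{j+1}\to0$.

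**Proposition 3** (*Error Floor*). Assume (1) with any constant $c>0$, and let $\Lambda_j\to\infty$ and $\Lambda_{j+1}\to0$ for some $j\ge1$. Every sequence of matrices with at most $(2+o(1))N$ nonzero entries satisfies $\limsup P(\mathbf A)<1$.

## V. Discussions

Let $P^*$ be the maximum of $P(\mathbf A)$ over all $M\times N$ matrices with at most $2N$ nonzero entries. If $K=N^{\theta+o(1)}$, then $\Lambda_j\to\infty$ for $\theta>\frac{j-1}{j+1}$, and $\Lambda_{j+1}\to0$ for $\theta<\frac j{j+2}$. The three propositions therefore combine as follows.

**Theorem.** Fix $q$, $c>0$ and $j\ge1$. Let $K\to\infty$ and $K=o(N)$, and let $M$ satisfy (1).

1. Let $K=N^{\theta+o(1)}$ with $\frac{j-1}{j+1}<\theta<\frac j{j+2}$. If $c<c_j$, then $P^*\to0$. If $c>c_j$, then $P^*$ stays bounded away from both 0 and 1.
2. Let $K=N^{1-o(1)}$. If $c<4$, then $P^*\to0$. If $c>4$, then $P^*$ stays bounded away from 0.
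3. If $c_{j-1}<c<c_j$ and $\Lambda_j\to\infty$, then $\ln(1/P^*)=\Theta\big(K(K/N)^{(j-1)/2}\big)$.

Table I lists the first steps of the staircase.

*Table I. Threshold value of $M/\sqrt{KN/(q-1)}$ for $K=N^{\theta+o(1)}$.*

| $\theta$ | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,\frac35)$ | $(\frac35,\frac23)$ | $\to1$ |
|---|---|---|---|---|---|
| Threshold | $2$ | $2\sqrt2$ | $1+\sqrt5$ | $2\sqrt3$ | $\to4$ |

The jumps have a simple interpretation. For $\theta<1/3$, the signal edges in a random matrix are disjoint, so a competing cycle must alternate between signal and non-signal edges. Beyond $1/3$, about $\Lambda_2$ pairs of signal edges touch. They are a vanishing fraction of the signal, yet they let the running gain along a cycle take three values instead of two. This multiplies the growth rate of the possible patterns by $\sqrt2$. Each later jump adds one more value.

The same constants appear when $\theta$ is fixed and $c$ varies. For $K=N^{0.55}$, the quantity $\ln(1/P^*)$ has order $N^{0.55}$ for $c<2$, order $N^{0.325}$ for $2<c<2\sqrt2$, and order $N^{0.1}$ for $2\sqrt2<c<1+\sqrt5$. It is bounded for $c>1+\sqrt5$.

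The theorem also says how much dense sampling is needed in the setting of part 1. Appending $B$ arbitrary rows multiplies $|\mathbf A\mathcal L|$ by at most $q^B$. Below the threshold, reliable recovery therefore needs $\Omega(\Lambda_j)=N^{\Omega(1)}$ extra rows. Above it, any $B\to\infty$ suffices by Proposition 1.

For $q=2$ and without the extra rows, $L_0$ recovery is a minimum $T$-join problem, so the threshold is attained in polynomial time [12]. For $q>2$, our sufficient condition concerns the ideal decoder, as in [1]. Minimum-weight decoding is then NP-hard in the worst case [7].

## VI. Conclusions

We studied CS over a fixed finite field at the lowest density that allows a vanishing compression ratio. For $K=N^{\theta+o(1)}$, away from the jump points of $\theta$, we found the exact threshold for nonvanishing success probability over all sensing matrices of that density. It is a staircase rising from the planted matching constant 2 to the cycle code constant 4, and random matrices attain it. The critical windows at $c=c_j$ and fields that grow with $N$ are not covered by our results.
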